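# Second Order Convergence without Strong Uniqueness in Nonlinear Discrete Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** Strong uniqueness makes the generalised Gauss-Newton method second order convergent, and Jittorntrum and Osborne showed by example that it is not necessary. We ask what has to take its place, when the residual is nonzero and the rate is required from all points near the solution. In any norm, superlinear convergence forces the least curvature of the Lagrangian, taken over all multipliers, to be invariant under translation along each direction in which the linearised problem grows at most quadratically. For polyhedral norms, this condition and a rank condition describe exactly the derivatives, up to second order, of the analytic problems with superlinear convergence. All such derivatives are realised by cubic problems with second order convergence. The rank condition can fail for $C^\infty$ problems. For polyhedral norms and $p$ unknowns, strong uniqueness is necessary for superlinear convergence throughout a generic family with at most $p$ parameters, and this is false for $p+1$ parameters.

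*Subject Classifications:* 65D15, 65K10, 90C30.

## 1. Introduction

We study the problem

$$\min_x \|f(x)\|, \tag{1.1}$$

where $\|\cdot\|$ is a norm on $R^n$, $f$ is twice continuously differentiable on an open subset of $R^p$, and $p<n$. The generalised Gauss-Newton method replaces the current point $y$ by a solution of the linear subproblem (LSP)

$$\min_x\|r(x,y)\|,\qquad r(x,y)=f(y)+\nabla f(y)(x-y). \tag{1.2}$$

Write $X(y)$ for the solution set of (1.2) and $|\cdot|$ for the Euclidean norm, and put

$$E(y)=\sup\{|x-x^*|;\ x\in X(y)\}.$$

We call the method *superlinear* at $x^*$ if $E(y)=o(|y-x^*|)$, and *second order* if $E(y)=O(|y-x^*|^2)$, as $y\to x^*$ with $y\ne x^*$. These are requirements on all nearby points, rather than on one sequence of iterates. Either makes $x^*$ a strict local minimizer, since the step from a nearby $y\neq x^*$ is then a descent direction that also reduces the distance to $x^*$.

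The point $x^*$ is *strongly unique* if $\|f(x)\|\ge\|f(x^*)\|+\gamma|x-x^*|$ near $x^*$ for some $\gamma>0$. Cromme [6] proved that the method is then second order (see also [12, Theorem 2.1]). The result has been extended to convex composite functions [17] and to proximal subproblems [8]. The extensions in [5, 14] treat the case in which $f(x^*)$ minimizes the outer function, which for a norm means a zero residual.

Jittorntrum and Osborne [12] showed, with an example due to Anderson, that strong uniqueness is not necessary. A simpler version, which they credit to their referee, is

$$f(x)=(1+x,\ 1-x^3) \tag{1.3}$$

in the maximum norm. The minimum at $0$ is not strongly unique, yet $X(y)=\{2y^3/(1+3y^2)\}$ for small $y\ne0$. For polyhedral norms they also gave a criterion for second order convergence [12, Theorem 3.1]. It is stated in terms of the solutions of the subproblems, and it assumes that the optimal basis matrices have uniformly bounded inverses.

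Example (1.3) has no quadratic term, and one of its two active gradients is nonzero. We ask whether these features are accidental. *Which first and second derivatives can a problem have at a point where the method converges fast?*

Take $x^*=0$, assume $f(0)\ne0$, and scale so that $\|f(0)\|=1$. Put

$$b=f(0),\qquad A=\nabla f(0),\qquad H=\nabla^2f(0).$$

Let $H_v$ be the Hessian of $v\cdot f$ at $0$, regarded as a matrix or as a bilinear form. Define

$$V=\partial\|b\|,\qquad D=A^TV,\qquad \Lambda=\{v\in V;\ A^Tv=0\},$$

$$C=\{d;\ v\cdot Ad\le0\ \text{ for all } v\in V\}.$$

We assume throughout that $0$ is stationary, so that the set $\Lambda$ of *multipliers* is not empty. By [12, Theorem 2.2], strong uniqueness is equivalent to $C=\{0\}$, that is, to $0\in\operatorname{int}D$. It implies the *rank condition* that $D$ spans $R^p$.

Our answer uses the *least curvature* and its directions of invariance,

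$$q(e)=\min_{v\in\Lambda}H_v(e,e),\qquad L=\{d;\ q(e+d)=q(e)\ \text{ for all } e\in R^p\}. \tag{1.4}$$

For a polyhedral norm we show that $(b,A,H)$ belongs to an analytic problem with superlinear convergence if and only if

$$D \text{ spans } R^p\quad\text{and}\quad C\subseteq L. \tag{1.5}$$

The necessity of the curvature condition is proved in Sect. 2, in a form valid for every norm. It gives a converse to Cromme's theorem under a nondegeneracy assumption. Section 3 proves (1.5). It also shows that analyticity cannot be replaced by infinite differentiability, and that superlinear convergence need not be second order. Section 4 shows that the behaviour in (1.3) has codimension exactly $p+1$.

The closest necessary conditions in the literature are those of Dennis-Moré type [7]. They were developed for nonlinear programming in [2, 9] and for piecewise linear-quadratic composite problems in [16]; see also [4]. They concern a single sequence whose multipliers converge. When the norm is polyhedral and $\Lambda=\{v\}$, our curvature condition reduces to $H_vC=\{0\}$, as those results would suggest. In general the LSP selects different multipliers in different directions. We assume nothing about their uniqueness or convergence, and Theorem 2.1 assumes nothing about the norm. The selection of multipliers by an auxiliary problem over $\Lambda$ is a standard idea in sensitivity analysis [3].

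## 2. A Curvature Condition Valid in Every Norm

Each $v\in V$ satisfies $v\cdot b=1$ and $v\cdot w\le\|w\|$ for all $w$, and

$$\|b+w\|=1+\max_{v\in V}v\cdot w+o(|w|). \tag{2.1}$$

Since $V$ is compact and convex, the minimax theorem gives

$$\inf_z\ \max_{v\in V}v\cdot(w+Az)=\max_{v\in\Lambda}v\cdot w. \tag{2.2}$$

For a polyhedral norm and small $w$, the remainder in (2.1) vanishes, and $\partial\|b+w\|$ is the face of $V$ on which $v\cdot w$ is greatest. In that case we also use Hoffman's lemma [11]: the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation, and the constant depends only on the matrix of the system.

**Definition.** The *flat cone* $Z$ consists of the limits $\lim h_k/t_k$, where $t_k\downarrow0$ and $\|b+Ah_k\|\le1+O(t_k^2)$.

Thus $Z$ is the domain of the second subderivative [15, Chap. 13] of $h\mapsto\|b+Ah\|$ at $0$, for the subgradient $0$. The inequality $v\cdot Ah\le\|b+Ah\|-1$, $v\in V$, shows that $Z\subseteq C$. Taking $h=td$ shows that $Z=C$ whenever

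$$\|b+tw\|=1+t\max_{v\in V}v\cdot w+O(t^2)\quad\text{as } t\downarrow0,\ \text{ for each fixed } w. \tag{2.3}$$

Polyhedral norms satisfy (2.3), as do norms that are $C^2$ near $b$. So do the complex $L_1$ and maximum norms and the spectral and nuclear matrix norms, because for these $\|b+tw\|$ is analytic on some interval $0\le t<t_0$. In the matrix case this follows from the analyticity of the eigenvalues of a Hermitian pencil [13, Chap. II].

Say that $v\in\Lambda$ is *minimal at* $e$ if $H_v(e,e)=q(e)$.

**Lemma 2.1.** *The set $L$ is a subspace. If $d\in L$, $v\in\Lambda$ and $e\in R^p$, then*

$$H_v(e,d)^2\le H_v(d,d)\,\big(H_v(e,e)-q(e)\big). \tag{2.4}$$

*In particular, $H_v(e,d)=0$ if $v$ is minimal at $e$, and $H_vd=0$ if $v$ is minimal at $d$.*

*Proof.* The set $L$ is closed under addition, and it is closed under scalar multiplication because $q(se)=s^2q(e)$. For $d\in L$ the polynomial $s\mapsto H_v(e+sd,e+sd)-q(e)$ is nonnegative, and its discriminant gives (2.4). If $v$ is minimal at $d$, then $H_v(d,d)=q(d)=q(0)=0$, so $H_v(e,d)=0$ for every $e$. ∎

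**Theorem 2.1.** *In any norm, if the method is superlinear at $0$, then $Z\subseteq L$. It is enough that for each $e\ne0$ there be some choice of $x(t)\in X(te)$ with $x(t)=o(t)$ as $t\downarrow 0$.*

*Proof.* For $x=O(|y|)$, Taylor's theorem gives

$$r(x,y)=b+Ax+H(y,x)-\tfrac12H(y,y)+o(|y|^2). \tag{2.5}$$

Fix $e\ne0$ and let $v$ be minimal at $e$. Then

$$\min_x\|r(x,te)\|\ge v\cdot r(x(t),te)=1-\tfrac12t^2q(e)+o(t^2). \tag{2.6}$$

Let $d\in Z$, with $h_k/t_k\to d$ and $\|b+Ah_k\|\le1+Mt_k^2$. Fix $s>0$ and $z\in R^p$, and put

$$t=\frac{t_k}{2s},\qquad x=\tfrac12h_k+t^2z,\qquad w=sH(e,d)-\tfrac12H(e,e).$$

Since $x=tsd+o(t)$, (2.5) gives

$$r(x,te)=\tfrac12(b+Ah_k)+\tfrac12\big(b+2t^2(w+Az)\big)+o(t^2).$$

By the triangle inequality and (2.1),

$$\|r(x,te)\|\le1+t^2\Big(2Ms^2+\max_{v\in V}v\cdot(w+Az)\Big)+o(t^2).$$

Compare this with (2.6), let $k\to\infty$, and then take the infimum over $z$ using (2.2). We obtain

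$$-\tfrac12q(e)\le2Ms^2+\max_{v\in\Lambda}\Big(-\tfrac12H_v(e-sd,e-sd)+\tfrac12s^2H_v(d,d)\Big).$$

Hence there is a constant $K$, independent of $e$ and $s$, such that

$$q(e-sd)\le q(e)+Ks^2.$$

This holds for $e=0$ by continuity, and for negative $s$ because $q$ is even. Interchanging the two points gives $|q(e+sd)-q(e)|\le Ks^2$ for all $e$ and $s$. So $s\mapsto q(e+sd)$ has derivative zero everywhere, and $d\in L$. ∎

**Corollary.** *Let the norm satisfy (2.3). Suppose that $H_vd\ne0$ for every extreme point $v$ of $\Lambda$ and every nonzero $d\in C$. Then strong uniqueness, second order convergence and superlinear convergence at $0$ are equivalent.*

*Proof.* By Cromme's theorem we need only show that the last property implies the first. If the method is superlinear, then $C=Z\subseteq L$. For $d\in C$, some extreme point $v$ of $\Lambda$ is minimal at $d$. Lemma 2.1 gives $H_vd=0$, so $d=0$. ∎

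The hypothesis on $H$ holds if the Hessians of the extreme multipliers are nonsingular. It also holds if $H_v(d,d)>0$ on $C\setminus\{0\}$ for every multiplier. Positivity for only one multiplier is not enough.

*Example 2.1.* Take $f(x)=(1+x,\ 1+x^2,\ 1-x^3)$ in the maximum norm. Then $\|f(x)\|\ge1+x^2$ and $C=(-\infty,0]$. For small $y\neq0$ the second component is inactive at the solution of the LSP, so the iteration is that of (1.3). Here $H_v$ ranges over $[0,2]$. The greatest curvature produces quadratic growth, while the least is zero, as Theorem 2.1 requires.

To go in the opposite direction we add a higher order term to the quadratic Taylor polynomial:

$$f(x)=b+Ax+\tfrac12H(x,x)+G(x)\,b. \tag{2.7}$$

Here $G$ is a real $C^2$ function that vanishes at $0$ together with its first two derivatives. Put $t=|y|$, $T=\nabla G(y)$ and $J=G(y)-T\cdot y$. Then

$$r(x,y)=(1+J+T\cdot x)\,b+Ax+H(y,x)-\tfrac12H(y,y). \tag{2.8}$$

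We always take $t$ so small that $|T|\le t$ and $|J|\le t^2$. *In all estimates for (2.7), the constants implied by $O(\cdot)$ depend only on the norm and on $(b,A,H)$.* Only the range of $t$ depends on $G$.

**Lemma 2.2.** *Suppose $Z\subseteq L$. There is a positive function $\delta(t)$, independent of $G$ and tending to $0$ as $t\downarrow0$, with the following property. If $0<\varepsilon\le1$ and*

$$\varepsilon\,T\cdot d\ge t\,\delta(t)\,|d|\quad\text{for all } d\in Z \text{ and all small } y\ne0, \tag{2.9}$$

*then problem (2.7) has $E(y)\le\varepsilon|y|$ for all small $y\ne0$. For a polyhedral norm one can take $\delta(t)=O(t)$.*

*Proof.* Define

$$\omega(t)=\sup_{|y|=t}\ \min_x\left\{\frac{\|b+Ax-\frac12H(y,y)\|-1+\frac12q(y)}{t^2}+\frac{|x|}{t}\right\}.$$

The first term is nonnegative, as is seen by testing with a multiplier minimal at $y$. Let $\alpha>0$. By (2.2) and compactness there is a finite set of vectors $z$ such that, for each unit vector $e$, one of them satisfies

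$$\max_{v\in V}v\cdot\big(Az-\tfrac12H(e,e)\big)\le-\tfrac12q(e)+\alpha.$$

Taking $x=t^2z$ and using (2.1) shows that $\omega(t)\to0$. For a polyhedral norm the inequality is solvable with $\alpha=0$ by linear programming duality. Hoffman's lemma then gives solutions bounded uniformly in $e$, so $\omega(t)=O(t)$.

Let $x^0$ attain the minimum for a given $y$, so that $|x^0|\le\omega t$. From (2.8) and the inequality $\|(1+J)b+w\|\le\|b+w\|+J+2|J|\,\|w\|$ we get

$$\|r(x^0,y)\|\le1+J-\tfrac12q(y)+O\big((\omega+t)t^2\big). \tag{2.10}$$

Consequently there is an $M$, independent of $G$, such that $|x|\le t$ and $\|r(x,y)\|\le\|r(x^0,y)\|$ together imply $\|b+Ax\|\le1+Mt^2$. Put

$$\eta(t)=\max\{\operatorname{dist}(x,Z)/t;\ |x|\le t,\ \|b+Ax\|\le1+Mt^2\}.$$

Every limit of such vectors $x/t$ as $t\downarrow0$ lies in the cone $Z$, so $\eta(t)\to0$. For a polyhedral norm $Z=C$, and Hoffman's lemma gives $\eta(t)=O(t)$.

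Now suppose that $|x|=\varepsilon t$ and $\|r(x,y)\|\le\|r(x^0,y)\|$. Write $x=d+x'$, with $d$ in the closure of $Z$ and $|x'|\le\eta t$. For small $t$ we have $|d|\ge\varepsilon t/2$. If $v$ is minimal at $y$, then $H_v(y,d)=0$ by Lemma 2.1. So (2.8) and (2.9) give

$$\|r(x,y)\|\ge v\cdot r(x,y)\ge1+J-\tfrac12q(y)+\tfrac12\delta t^2-O(\eta t^2).$$

This contradicts (2.10) if $\delta=K(\omega+\eta+t)$ with a sufficiently large constant $K$.

With this $\delta$, the convex function $\|r(\cdot,y)\|$ is greater everywhere on the sphere $|x|=\varepsilon t$ than at the interior point $x^0$. All its minimizers therefore lie inside the sphere. ∎

**Theorem 2.2.** *In any norm, suppose that some vector $c$ satisfies $c\cdot d\ge|d|$ for all $d\in Z$. (The rank condition implies this.) Then there is a $C^2$ problem with data $(b,A,H)$ for which the method is superlinear if and only if $Z\subseteq L$.*

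*Proof.* Under the rank condition, $D$ contains a ball, say with centre $-c'$ and radius $\kappa>0$. Then $c'\cdot d\ge\kappa|d|$ on $C$, which proves the parenthetical statement. Necessity is Theorem 2.1.

For sufficiency choose a basis $c_1,\dots,c_p$ of $R^p$ within distance $1$ of $2c$, so that

$$c_j\cdot d\ge|d|,\qquad d\in Z. \tag{2.11}$$

There is a $\beta>0$ with $\max_j|c_j\cdot y|\ge2\beta|y|$ for all $y$. Choose a continuous nondecreasing function $\rho$ with $\rho(0)=0$ and $\rho(\beta t)\ge\delta(t)^{1/2}$ for small $t$. Let $\theta$ be the odd $C^2$ function with $\theta'(0)=0$ and $\theta''=\rho$ on $[0,\infty)$, and put $G(x)=\sum_j\theta(c_j\cdot x)$.

The derivative $\theta'$ is even and nonnegative, so for $d\in Z$

$$T\cdot d\ge\theta'(2\beta t)\,|d|\ge\beta t\,\delta(t)^{1/2}|d|.$$

Thus (2.9) holds for every $\varepsilon$, and Lemma 2.2 applies. ∎

## 3. Derivatives Compatible with Second Order Convergence (Polyhedral Norm Case)

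In this section the norm is polyhedral. A *reference* is a list $\sigma=(v_0,\dots,v_p)$ of vertices of $V$. It defines the map

$$F_\sigma(x)=\big((v_i-v_0)\cdot f(x)\big)_{i=1}^p,\qquad F_\sigma(0)=0.$$

The following lemma is the usual description of a basic solution, as used in [12, Sect. 3].

**Lemma 3.1.** *Let the method be superlinear and let $y\ne0$ be small. For each extreme point $x$ of the compact convex set $X(y)$ there is a reference $\sigma$ such that $\nabla F_\sigma(y)$ is nonsingular and*

$$F_\sigma(y)+\nabla F_\sigma(y)(x-y)=0. \tag{3.1}$$

*In particular $\dim V\ge p$.*

*Proof.* Since $r(x,y)$ is close to $b$, the set $W=\partial\|r(x,y)\|$ is a face of $V$. Near $x$, the objective of the LSP is the maximum of $v\cdot r(\cdot,y)$ over the vertices $v$ of $W$. Fix one such vertex $v_0$.

If the vectors $\nabla f(y)^T(v-v_0)$ did not span $R^p$, the objective would be affine on a segment centred at $x$. It would then be constant there, and $x$ would not be extreme. So we can choose $v_1,\dots,v_p$ for which these vectors are independent. The equations $v_i\cdot r(x,y)=v_0\cdot r(x,y)$ are (3.1). ∎

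**Theorem 3.1.** *Let the norm be polyhedral, let $f$ be real analytic, and let the method be superlinear at $0$. Then the rank condition holds. Moreover, there is a nonzero homogeneous polynomial $P$ such that $E(te)=O(t^2)$ as $t\downarrow0$ for each unit vector $e$ with $P(e)\ne0$.*

*Proof.* Call $\sigma$ *singular* if $\det\nabla F_\sigma$ vanishes at $0$ but not identically. For such a $\sigma$ choose $a\ne0$ with $a^T\nabla F_\sigma(0)=0$, and put $g=a\cdot F_\sigma$. This function is not identically zero, and its lowest order homogeneous part $P_\sigma$ has degree $m\ge2$.

If (3.1) holds with $y=te$ and $x=o(t)$ along a sequence $t\downarrow0$, then

$$0=g(y)+\nabla g(y)\cdot(x-y)=(1-m)\,t^mP_\sigma(e)+o(t^m),$$

so $P_\sigma(e)=0$.

Let $P$ be the product of the finitely many $P_\sigma$, and let $P(e)\ne0$. For small $t$, every reference supplied by Lemma 3.1 at $y=te$ must have $\nabla F_\sigma(0)$ nonsingular. The existence of one such reference shows that $D$ spans $R^p$. For these references (3.1) is a Newton step near a nonsingular zero. So the extreme points of $X(te)$, and hence all its points, are $O(t^2)$. ∎

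We now come to the main result.

**Theorem 3.2.** *Let the norm be polyhedral, and let $(b,A,H)$ be given with $\|b\|=1$ and $\Lambda\ne\emptyset$. The following statements are equivalent:*

(i) *the method is superlinear at $0$ for some real analytic problem with these data;*

(ii) *the method is second order at $0$ for some polynomial problem of degree at most three with these data;*

(iii) *$D$ spans $R^p$, and $q(e+d)=q(e)$ for all $e\in R^p$ and $d\in C$.*

*Proof.* Clearly (ii) implies (i). Since $Z=C$, Theorems 2.1 and 3.1 show that (i) implies (iii).

Assume (iii). Take a basis satisfying (2.11), and let $G$ in (2.7) be a positive multiple of $\sum_j(c_j\cdot x)^3$. Given $N>0$, we can choose the multiple so that

$$T\cdot d\ge Nt^2|d|,\qquad d\in C. \tag{3.2}$$

We show that (ii) holds for large $N$. Recall that the constants in $O(\cdot)$ do not depend on $N$.

By Lemma 2.2 with $\varepsilon=1$, if $N$ is large and $t$ is small, every $x\in X(y)$ satisfies $|x|\le t$. Fix such an $x$. Put $r=r(x,y)$ and $W=\partial\|r\|$, which is a face of $V$.

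By (2.8), $v\cdot r=1+v\cdot Ax+O(t^2)$ for $v\in V$. Also $\|r\|=1+O(t^2)$, because $v\cdot r\le\|r\|\le\|r(0,y)\|$ for $v\in\Lambda$. Hence $v\cdot Ax\le O(t^2)$ on $V$, and $|v\cdot Ax|=O(t^2)$ on $W$. As $V$ has finitely many faces, Hoffman's lemma gives

$$x=d+x',\qquad |x'|=O(t^2),\qquad d\in C_W, \tag{3.3}$$

where

$$C_W=\{h\in C;\ v\cdot Ah=0\ \text{ for all } v\in W\}.$$

It remains to prove that $C_W=\{0\}$.

Since $x$ solves the LSP, there is a $u\in W$ with $\nabla f(y)^Tu=0$, that is,

$$A^Tu+H_uy+T=0. \tag{3.4}$$

Thus $A^Tu=O(t)$. On a face that misses $\Lambda$ the quantity $|A^Tv|$ is bounded away from zero, so $W$ meets $\Lambda$ when $t$ is small. By Hoffman's lemma there is a $u'\in W\cap\Lambda$ with $u-u'=O(t)$.

Put $e=y-x'$. For $h\in C_W$, (3.4) gives $H_u(y,h)=-T\cdot h$. Replacing $u$ by $u'$ and $y$ by $e$ changes the left side by $O(t^2)|h|$. So, by (3.2), for large $N$

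$$H_{u'}(e,h)\le-\tfrac12Nt^2|h|,\qquad h\in C_W. \tag{3.5}$$

We next show that $u'$ is almost minimal at $e$. For every $v\in\Lambda$, (2.8) and (3.3) give

$$\begin{aligned}
v\cdot r-(1+J+T\cdot x)&=H_v(y,x)-\tfrac12H_v(y,y)\\
&=H_v(e,d)-\tfrac12H_v(e,e)+H_v(x',d)+\tfrac12H_v(x',x')\\
&=H_v(e,d)-\tfrac12H_v(e,e)+O(t^2|d|+t^4).
\end{aligned}$$

Apply this to $u'$ and to a multiplier $v$ that is minimal at $e$. We have $u'\cdot r=\|r\|\ge v\cdot r$, and $H_v(e,d)=0$ by Lemma 2.1. Therefore

$$H_{u'}(e,e)-q(e)\le2H_{u'}(e,d)+O(t^2|d|+t^4).$$

By (3.5) with $h=d$, the right side is at most $O(t^4)$ when $N$ is large.

Since $C_W\subseteq L$, (2.4) now gives $|H_{u'}(e,h)|\le O(t^2)|h|$ for $h\in C_W$. For large $N$ this is consistent with (3.5) only if $h=0$. Hence $C_W=\{0\}$, and $x=O(t^2)$ by (3.3). ∎

*Remark.* Theorem 3.2 says which derivatives are compatible with fast convergence. For an individual problem the higher terms matter: replacing $1-x^3$ by $1+x^3$ in (1.3) destroys convergence. There is, however, a criterion for each individual $C^2$ problem when $\dim V=p$. This is the case of subgradient rank $p+1$ singled out in [12], and here the bounded inverse assumption of [12, Theorem 3.1] is a consequence of superlinear convergence.

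**Theorem 3.3.** *Let the norm be polyhedral, $f\in C^2$, and $\dim V=p$. The following statements are equivalent:*

(i) *the method is superlinear at $0$;*

(ii) *the method is second order at $0$;*

(iii) *$D$ spans $R^p$, and $0\in\operatorname{int}\big(\nabla f(y)^TV\big)$ for all small $y\ne0$.*

*Proof.* Let $w_1,\dots,w_p$ be a basis of the subspace parallel to $V$, and put $\Phi=(w_i\cdot f)_{i=1}^p$. Then $\Phi(0)=0$, and $D$ spans $R^p$ exactly when $\nabla\Phi(0)$ is nonsingular. For $r$ near $b$, we have $\partial\|r\|=V$ exactly when all $w_i\cdot r$ vanish. Consider the Newton iterate

$$x(y)=y-\nabla\Phi(y)^{-1}\Phi(y).$$

Whenever it is defined and small, the objective of the LSP has subdifferential $\nabla f(y)^TV$ at $x(y)$.

Under (iii) it follows that $X(y)=\{x(y)\}$ and $x(y)=O(|y|^2)$. So (iii) implies (ii), which implies (i).

Assume (i). Each $F_\sigma$ supplied by Lemma 3.1 is an invertible matrix times $\Phi$. Hence $\nabla\Phi(y)$ is nonsingular and $X(y)=\{x(y)\}$ for small $y\ne0$. At the unique minimizer of a polyhedral function the subdifferential has $0$ in its interior. This proves the second part of (iii).

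For the first part, work in a punctured ball on which $|x(y)|\le|y|/4$, and solve $dy/ds=x(y)-y$. The solution exists for all $s\ge0$ and satisfies

$$e^{-5s/4}|y(0)|\le|y(s)|\le e^{-3s/4}|y(0)|,\qquad \Phi(y(s))=e^{-s}\Phi(y(0)).$$

If $a^T\nabla\Phi(0)=0$, then $a\cdot\Phi(y)=O(|y|^2)$, and so $a\cdot\Phi(y(0))=e^s\,O(e^{-3s/2})\to0$. Thus $a\cdot\Phi$ vanishes on the punctured ball. Since $\nabla\Phi$ is nonsingular there, $a=0$. ∎

When $\dim V>p$, analyticity in Theorems 3.1 and 3.2 cannot in general be replaced by infinite differentiability. In the next example all active gradients vanish at the solution, and yet the method terminates in one step.

*Example 3.1.* Let $\chi$ be smooth, nondecreasing and constant on $[0,2/3]$, with $\chi(s+1)=\chi(s)+1$. Put

$$\gamma_j(t)=\exp\big(-\chi(1/t+j/2)\big),\qquad j=0,1.$$

These functions are nondecreasing and vanish to infinite order at $0$. For each $t>0$ at least one of them has derivative zero.

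Let $a_1,\dots,a_{2p}$ be the coordinate vectors multiplied by $\pm\frac12$. Define $C^\infty$ functions, zero at the origin, by

$$g(x)=-e^{-2/|x|},\qquad g_{jk}(x)=g(x)+\gamma_j(|x|)\,(|x|+a_k\cdot x).$$

Let $f$ have the components $1+g$, $1+g_{jk}$ and $x_1,\dots,x_p$, and use the maximum norm. Then $A$ has rank $p$, but $D=\{0\}$.

Let $y=te$ with $|e|=1$ and $t$ small. The linearisation of $g_{jk}-g$ at $y$ takes at $x=0$ the value

$$-t\,\gamma_j'(t)\,(t+a_k\cdot y)\le0.$$

Choose $j$ with $\gamma_j'(t)=0$. Then $1+g$ and all the $1+g_{jk}$ with this $j$ are active in the LSP at $x=0$. Their gradients are

$$-\mu e\quad\text{and}\quad(\gamma_j-\mu)e+\gamma_ja_k,\qquad\text{where } 0<\mu=2t^{-2}\exp(-2/t)<\gamma_j.$$

The convex hull of the second group contains a ball about $(\gamma_j-\mu)e$, and the origin lies strictly between this point and $-\mu e$. So the origin is interior to the convex hull of the active gradients, and $X(y)=\{0\}$.

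The exceptional directions in Theorem 3.1 also occur.

*Example 3.2.* Let $p=2$, and let $l,m$ be positive integers with $1<l/m\le2$. In the maximum norm take the six components

$$1+x_1^{2l}x_2-\frac{x_2^{2m+1}}{2m+1}\pm x_1+\pi(x),\qquad \pi(x)\in\{x_2,\ 0,\ -x_1^2x_2\}.$$

Let $y\ne0$ be small. The maximum of the six linearised components is a lower bound for $\|r(x,y)\|$, and equals it near $x=0$. It contains the term $|x_1|$, while its other slopes in $x_1$ are $o(1)$. So its minimizers have $x_1=0$, and $x_2$ minimizes

$$\alpha x_2+\max\{x_2,\ 0,\ y_1^2(2y_2-x_2)\},\qquad \alpha=y_1^{2l}-y_2^{2m}.$$

Here $\alpha-y_1^2<0<1+\alpha$. If $y_2\ge0$, the minimizer is $2y_1^2y_2/(1+y_1^2)$. If $y_2<0$, it is $0$ for $\alpha<0$, it is $2y_2$ for $\alpha>0$, and it is any point of $[2y_2,0]$ for $\alpha=0$.

Now $\alpha\ge0$ means $|y_2|\le|y_1|^{l/m}$, so $\sup_{|y|=t}E(y)$ has exact order $t^{l/m}$. Thus every rational number in $(1,2)$ is the worst-case one-step order of a polynomial problem.

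When $l=2m$ the method is second order. At points with $y_2<0<\alpha$, however, all active components have gradient $(\pm1,0)$ at the origin. So the optimal basis matrices need not have bounded inverses, even for a polynomial problem with second order convergence.

## 4. Families of Problems (Polyhedral Norm Case)

Call a point with nonzero residual *exceptional* if the method is superlinear there although strong uniqueness fails. A *$k$-parameter family* is a map $F\in C^\infty(R^k\times R^p,R^n)$, whose members are the problems $F(s,\cdot)$. We give the space of families the Whitney $C^\infty$ topology.

**Theorem 4.1.** *Fix a polyhedral norm on $R^n$, and let $1\le p<n$.*

(i) *If $k\le p$, there is a residual set of families in which no member has an exceptional point.*

(ii) *If $k=p+1$, there is a nonempty open set of families in each of which some member has an exceptional point, with second order convergence.*

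*Proof.* (i) At an exceptional point, $V$ is a proper face of the dual unit ball, and $j=\dim V\ge p$ by Lemma 3.1. Choose a unit vector $d\in C$. Theorem 2.1 and Lemma 2.1 give a $v\in\Lambda$ with $H_vd=0$. This $v$ belongs to the face $W=\{w\in V;\ w\cdot Ad=0\}$. Put $m=\dim W$.

We count conditions in the space of all triples $(b,A,H)$, without normalising $b$. For fixed $V,W,v,d$ the triple satisfies the following independent linear conditions:

- $j$ conditions stating that $b$ is orthogonal to the subspace parallel to $V$;
- $p$ conditions $A^Tv=0$;
- $m$ conditions $w_i\cdot Ad=0$, where $v,w_1,\dots,w_m$ is a basis of the linear span of $W$;
- $p$ conditions $H_vd=0$.

The pair $(v,d)$ ranges over a set of dimension $m+p-1$, and there are finitely many choices of $V$ and $W$. Projection preserves semialgebraic sets and does not increase their dimension [1]. So the triples at exceptional points lie in a semialgebraic set of codimension at least

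$$\min_{V,W}\big(j+2p+m-(m+p-1)\big)\ge2p+1.$$

Such a set is a finite union of submanifolds of at least this codimension [1]. By Thom's transversality theorem [10], the map

$$(s,x)\mapsto(F,\nabla_xF,\nabla_x^2F)$$

is transverse to all of them for a residual set of families. Its domain has dimension $k+p\le2p$, so it then misses them.

(ii) Choose a face $V$ of the dual unit ball with $\dim V=p$, and a vector $b$ with $\|b\|=1$ and $\partial\|b\|=V$. Let $w_0$ be relatively interior to a facet of $V$. Choose a basis $w_1,\dots,w_p$ of the subspace parallel to $V$ such that, near $w_0$, the set $V$ consists of the points $w_0+\sum_{i=1}^p\lambda_iw_i$ with $\lambda_1\ge0$.

Let $b,u_1,\dots,u_p$ be biorthogonal to $w_0,w_1,\dots,w_p$. For $s=(s_0,s')\in R\times R^p$ put

$$F^0(s,x)=g(s,x)\,b+\sum_{i=1}^px_iu_i,$$

where $g$ is the polynomial determined by

$$g=1\ \text{ on } x_1=0,\qquad -\partial g/\partial x_1=|x|^2+s_0+s'\cdot x.$$

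For a family $F$ close to $F^0$, define $\Phi(s,x)$ and $\lambda(s,x)$ near the origin by

$$\Phi=(w_i\cdot F)_{i=1}^p,\qquad \nabla_xF^T\Big(w_0+\sum_{i=1}^p\lambda_iw_i\Big)=0.$$

For $F=F^0$ we have $\lambda=-\nabla_xg$ and $\lambda(0,0)=0$, and

$$(\Phi,\ \lambda_1,\ \nabla_x\lambda_1)=(x,\ |x|^2+s_0+s'\cdot x,\ 2x+s').$$

This map of $R^{2p+1}$ into itself has a nonsingular zero at the origin, and $\nabla_x^2\lambda_1=2I$. So for every $F$ sufficiently close to $F^0$ in $C^3$ near the origin, the corresponding map has a nearby zero $(s^*,x^*)$ at which $\nabla_x^2\lambda_1$ is positive definite.

Put $f=F(s^*,\cdot)$. Since $f(x^*)$ is close to $b$ and $\Phi(s^*,x^*)=0$, we have $\partial\|f(x^*)\|=V$. For $y$ near $x^*$, the map $v\mapsto\nabla f(y)^Tv$ is an affine bijection from the affine hull of $V$ onto $R^p$. It sends $w_0+\sum_i\lambda_i(s^*,y)w_i$ to $0$.

At $y=x^*$ this point is on the relative boundary of $V$, so $x^*$ is stationary and not strongly unique. For nearby $y\ne x^*$ we have $\lambda_1>0$, so the point is in the relative interior of $V$. Theorem 3.3 now shows that the method is second order at $x^*$. ∎

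## 5. Conclusion

Both features of example (1.3) are forced. The missing quadratic term is an instance of the invariance of the least curvature along flat directions, which superlinear convergence requires in every norm. The nonzero gradient is an instance of the rank condition, which it requires for polyhedral norms when $f$ is analytic or $\dim V=p$. For analytic problems in polyhedral norms there is no other restriction on the first two derivatives at a stationary point with nonzero residual.

Two cases are not settled here. For nonpolyhedral norms, the converse in Theorem 2.2 needs an assumption on the flat cone and gives only superlinear convergence. For polyhedral norms with $\dim V>p$, we have not determined which data violating the rank condition can be realised by $C^\infty$ problems such as Example 3.1.
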